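# How Much Good Asymptotic Behavior Do BFGS And Conjugate Gradient Methods Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a nondecreasing weight $\omega\ge 1$, we consider the convex functionals on a Hilbert space for which $\omega(\|x_k\|)\|\nabla f(x_k)\|\to0$ forces $(x_k)$ to be minimizing. Bounded weights give the good asymptotic behavior of Auslender and Crouzeix. We prove that the BFGS method with Wolfe steps minimizes all such functionals with Lipschitz gradient whenever $\int_1^\infty dR/(R\,\omega(R)^2)=\infty$. This condition is also necessary if the dimension is at least two and the sufficient decrease constant is at most $1/2$. In contrast, the Dai-Yuan method with Wolfe steps, and the Fletcher-Reeves method with strong Wolfe steps and curvature constant below $1/2$, minimize every differentiable convex functional, with no asymptotic or Lipschitz assumption.

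## 1 Introduction

The usual analysis of a descent method shows that a subsequence of the gradients tends to zero. If the iterates are unbounded, this does not imply that the values tend to the infimum, even for a convex function (see [2, 17]). Auslender and Crouzeix [2] characterized the convex functions for which the implication holds and called them asymptotically well behaved. El Maghri and Radi [10] carried the notion over to constraint sets and used it to prove the convergence of an interior penalty method. This hypothesis controls all stationary sequences, whereas a given algorithm produces very special ones. Steepest descent with Armijo steps, for instance, does not need it [11].

For the BFGS method, Powell [15] proved convergence to the minimum on $C^2$ convex functions with a bounded initial sublevel set. His argument shows that $\liminf\|\nabla f(x_k)\|=0$ whenever $f$ is convex, bounded below and has a Lipschitz gradient. It therefore also covers the well behaved functions of this kind. Complexity estimates in the smooth convex case are given in [9], and nonconvex examples of failure in [5, 8, 12]. The standard theorems for the Fletcher-Reeves method [1] and the Dai-Yuan method [6] likewise assume a Lipschitz gradient and conclude that $\liminf\|\nabla f(x_k)\|=0$.

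Our aim is to determine how much good asymptotic behavior these methods require. We measure it by a weight $\omega$, in the manner of the weighted Palais-Smale conditions of critical point theory [19]. The resulting classes increase from the well behaved functions ($\omega=1$) to all convex functions ($\omega(R)=1+R$).

Section 3 shows that the Fletcher-Reeves and Dai-Yuan methods, with their usual line searches, require no such hypothesis. Section 4 states the main result, an integral test for BFGS on convex functionals with Lipschitz gradient, and proves its sufficiency. The weight $(\ln(e+R))^p$ passes the test exactly when $p\le 1/2$. Sections 5 and 6 prove necessity: for every weight that fails the test, we construct smooth planar counterexamples, one with unit steps and one with exact line searches.

## 2 Definitions and Preliminaries

Let $H$ be a real Hilbert space and $\Gamma_0(H)$ the set of proper l.s.c. convex functions on $H$. A *weight* is a nondecreasing function $\omega:[0,\infty)\to[1,\infty)$.

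DEFINITION 1. The class $\mathcal F_\omega$ consists of the differentiable convex functions $f:H\to\mathbb R$ such that, for every sequence $(x_k)\subset H$,

$$\omega(\|x_k\|)\,\|\nabla f(x_k)\|\to0\ \Rightarrow\ f(x_k)\to\inf f .$$

For bounded $\omega$, these are the differentiable members of the class $\mathcal F$ of [2, 10]. For $\omega(R)=1+R$ there is no restriction, because $f(x)-f(z)\le\|\nabla f(x)\|\,\|x-z\|$.

We study iterations $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$, and write

$$g_k=\nabla f(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=g_{k+1}-g_k,\qquad \delta_k=-\langle g_k,s_k\rangle .$$

We consider only infinite sequences with $g_k\neq0$. Given $0<c_1<c_2<1$, a step with $\delta_k>0$ is a *Wolfe step* if

$$f(x_{k+1})\le f(x_k)-c_1\delta_k,\qquad \langle g_{k+1},s_k\rangle\ge-c_2\delta_k. \tag{1}$$

It is a *strong Wolfe step* if moreover $|\langle g_{k+1},s_k\rangle|\le c_2\delta_k$. A step is *exact* if $\langle g_{k+1},s_k\rangle=0$.

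The BFGS method starts from a bounded, self-adjoint, coercive operator $B_0$ and takes

$$d_k=-B_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_k\otimes B_ks_k}{\langle B_ks_k,s_k\rangle}+\frac{y_k\otimes y_k}{\langle y_k,s_k\rangle}. \tag{2}$$

The conjugate gradient methods take $d_0=-g_0$ and $d_{k+1}=-g_{k+1}+b_kd_k$, where

- $b_k=\|g_{k+1}\|^2/\|g_k\|^2$ for Fletcher-Reeves (FR),
- $b_k=\|g_{k+1}\|^2/\langle y_k,d_k\rangle$ for Dai-Yuan (DY),
- $b_k=\langle g_{k+1},y_k\rangle/\|g_k\|^2$ for Polak-Ribière-Polyak (PRP).

We shall use the Baillon-Haddad inequality [3]: if $f$ is convex and $\nabla f$ is $L$-Lipschitz on $H$, then

$$\|y_k\|^2\le L\langle y_k,s_k\rangle. \tag{3}$$

## 3 The Fletcher-Reeves and Dai-Yuan Methods

Differentiability plays no role in this section. We let $f\in\Gamma_0(H)$ and allow $g_k$ to be any nonzero subgradient at $x_k$, the step conditions being imposed on these subgradients. The first lemma restates the descent properties found in [1] and [6].

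LEMMA 1. Let $(x_k)$ be generated by DY with Wolfe steps, or by FR with strong Wolfe steps and $c_2<1/2$. There are a constant $A$ depending only on $c_2$, and numbers $w_j\ge 1/(A\|g_j\|^2)$, such that $s_k$ is a positive multiple of $u_k=-\sum_{j\le k}w_jg_j$ and

$$1/A\le-\langle g_k,u_k\rangle\le A .$$

PROOF. For FR take $w_j=\|g_j\|^{-2}$, so that $u_k=d_k/\|g_k\|^2$. The numbers $t_k=-\langle g_k,u_k\rangle$ satisfy $t_0=1$ and $|t_{k+1}-1|=|\langle g_{k+1},u_k\rangle|\le c_2t_k$. By induction, $(1-2c_2)/(1-c_2)\le t_k\le1/(1-c_2)$.

For DY take $w_0=\|g_0\|^{-2}$ and $w_{k+1}=\langle y_k,u_k\rangle/\|g_{k+1}\|^2$. Suppose that $u_k$ is a positive multiple of $d_k$ with $\langle g_k,u_k\rangle=-1$. Then (1) gives $\langle y_k,u_k\rangle\ge1-c_2$. Moreover $u_{k+1}=w_{k+1}d_{k+1}$ and $\langle g_{k+1},u_{k+1}\rangle=\langle g_{k+1}-y_k,u_k\rangle=-1$. ∎

Weighted sums of subgradients are a familiar tool in nonsmooth optimization [13, 18]. Here they control the length of the trajectory.

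THEOREM 1. Let $f\in\Gamma_0(H)$ have an open domain, and let $(x_k)$ be as in Lemma 1. Then $f(x_k)\to\inf f$. Moreover, let $z\in\operatorname{dom}f$, $\varepsilon_k=f(x_k)-f(z)$, $G_k=\max_{j\le k}\|g_j\|$ and $p=4A^2/c_1$. Whenever $\varepsilon_k>0$,

$$\Big(\frac{\varepsilon_k}{\varepsilon_0}\Big)^{p+1}\le\frac{\sqrt2\,A\,G_k\|x_0-z\|}{\varepsilon_0\sqrt{k+1}}. \tag{4}$$

PROOF. Put $T_k=(2A\sum_{j\le k}w_j)^{1/2}$ and $V_k=\|x_0-z\|+2\sum_{i<k}\|s_i\|$. With $u_{-1}=0$ we have

$$\|u_k\|^2-\|u_{k-1}\|^2=-2w_k\langle g_k,u_k\rangle-w_k^2\|g_k\|^2\le2Aw_k ,$$

so $\|u_i\|\le T_k$ for $i\le k$. Since $(\varepsilon_j)$ decreases, convexity gives

$$\frac{\varepsilon_kT_k^2}{2A}\le\sum_{j\le k}w_j\langle g_j,x_j-z\rangle=\langle u_k,z-x_0\rangle+\sum_{i<k}\langle u_i-u_k,s_i\rangle\le T_kV_k .$$

Hence $T_k\le2AV_k/\varepsilon_k$ when $\varepsilon_k>0$. By Lemma 1 and (1), $\|s_k\|\le A\delta_kT_k\le A(\varepsilon_k-\varepsilon_{k+1})T_k/c_1$. As long as $\varepsilon_{k+1}>0$, it follows that

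$$V_{k+1}\le V_k\Big(1+p\,\frac{\varepsilon_k-\varepsilon_{k+1}}{\varepsilon_k}\Big)\le V_k\Big(\frac{\varepsilon_k}{\varepsilon_{k+1}}\Big)^p .$$

Thus $V_k\le\|x_0-z\|(\varepsilon_0/\varepsilon_k)^p$. Since $T_k^2\ge2(k+1)/G_k^2$, we obtain (4).

If $(x_k)$ is not minimizing, choose $z$ with $\inf_k\varepsilon_k>0$. Then $(V_k)$ is bounded, so $(x_k)$ converges. Its limit lies in $\operatorname{dom}f$ by lower semicontinuity. The domain is open, so $\partial f$ is bounded near this limit. Hence $(G_k)$ is bounded, and (4) gives a contradiction. ∎

REMARK 1. The logarithmic penalty functions of [10] have an open domain when the objective and the constraint mapping are continuous on $H$ and Slater's condition holds. Theorem 1 applies to the minimization of each of them, although they need not be smooth or well behaved.

## 4 The Integral Test for the BFGS Method

We now state the main result.

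THEOREM 2. Let $\dim H\ge2$, $0<c_1\le1/2$ and $c_1<c_2<1$. For a weight $\omega$, the following are equivalent.

1. The weight satisfies
$$\int_1^\infty\frac{dR}{R\,\omega(R)^2}=\infty. \tag{5}$$
2. For every $f\in\mathcal F_\omega$ with Lipschitz gradient, every BFGS sequence with Wolfe steps is minimizing.
3. For every $f\in\mathcal F_\omega$ with Lipschitz gradient, every PRP sequence whose steps are exact and satisfy (1) is minimizing.

The proof is completed in Section 6. Sufficiency rests on a bound for the length of a step. For BFGS we derive it from the trace-determinant potential of Byrd and Nocedal [4].

LEMMA 2. Let $f$ be convex with $L$-Lipschitz gradient. Let $(x_k)$ be generated by BFGS with Wolfe steps, or by PRP with exact steps. Put $\lambda_k=\|s_k\|^2/\delta_k$ and $v_k=\delta_k/\|g_k\|^2$. Then there is $K>0$ such that

$$\frac{1-c_2}{L}\le\lambda_k\le\prod_{j=0}^k(Kv_j)\qquad(\forall k). \tag{6}$$

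PROOF. The lower bound follows from $(1-c_2)\delta_k\le\langle y_k,s_k\rangle\le L\|s_k\|^2$.

For BFGS we may assume $B_0=I$, since passing to the equivalent scalar product $\langle B_0\cdot,\cdot\rangle$ only changes the constants. Then $B_k-I$ has finite rank. Let $\psi_k=\sum(\mu-1-\ln\mu)$, summed over the eigenvalues $\mu$ of $B_k$. We have $\psi_0=0$, and each eigenvalue is at least $e^{-\psi_k-1}$.

Put $\beta_k=\langle y_k,s_k\rangle/\delta_k\ge1-c_2$. Since $B_ks_k=-\alpha_kg_k$, the update (2) multiplies the determinant by $\beta_k/\alpha_k$. By (3), it increases the trace by at most $L-\alpha_k/v_k$. Therefore

$$\psi_{k+1}+\ln\beta_k\le\psi_k+L-\frac{\alpha_k}{v_k}+\ln\alpha_k\le\psi_k+L-1+\ln v_k .$$

Also $\langle B_{k+1}s_k,s_k\rangle=\beta_k\delta_k$, whence $\lambda_k\le\beta_ke^{\psi_{k+1}+1}$. Summing the preceding inequalities yields (6) with $K=e^L/(1-c_2)$.

For PRP with exact steps, $\langle g_k,d_k\rangle=-\|g_k\|^2$. Hence $\alpha_k=v_k$, $\lambda_0=v_0$, and

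$$d_{k+1}=-g_{k+1}+\frac{\langle g_{k+1},y_k\rangle}{\delta_k}\,s_k .$$

The two terms are orthogonal. Using $\|y_k\|^2\le L\delta_k$ and $L\lambda_k\ge1$, we get

$$\lambda_{k+1}=v_{k+1}\frac{\|d_{k+1}\|^2}{\|g_{k+1}\|^2}\le v_{k+1}(1+L\lambda_k)\le2Lv_{k+1}\lambda_k .$$

So $K=\max(1,2L)$ works. ∎

THEOREM 3. Let $0<c_1<c_2<1$, let $f$ be convex with Lipschitz gradient, and let $\omega$ satisfy (5). If $(x_k)$ is as in Lemma 2 and its steps satisfy (1), then either $f(x_k)\to-\infty$ or

$$\liminf_{k\to\infty}\ \omega(\|x_k\|)\,\|g_k\|=0 .$$

In particular, $(x_k)$ is minimizing when $f\in\mathcal F_\omega$.

PROOF. Assume that $(f(x_k))$ is bounded below, so that $\sum\delta_k<\infty$. Put $U_k=e^2K\sum_{j<k}v_j$. The inequality $\ln t\le e^2t-3$ and (6) give

$$\frac{1-c_2}{L}\le\frac{\|s_k\|^2}{\delta_k}\le\exp\big(U_{k+1}-3(k+1)\big).$$

Hence $U_k\to\infty$. Summing the resulting bounds on $\|s_k\|$ also gives $\|x_k\|\le Me^{U_k}$ for some $M\ge1$.

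Suppose that $\omega(\|x_k\|)\|g_k\|\ge c>0$ for all $k$. Then $U_{k+1}-U_k\le e^2Kc^{-2}\delta_k\,\omega(Me^{U_k})^2$. Since $\omega$ is nondecreasing,

$$\int_M^\infty\frac{dR}{R\,\omega(R)^2}=\sum_k\int_{U_k}^{U_{k+1}}\frac{du}{\omega(Me^u)^2}\le\frac{e^2K}{c^2}\sum_k\delta_k<\infty,$$

contrary to (5). The last assertion follows because $(f(x_k))$ decreases. ∎

## 5 Convex Interpolation Along a Chain

From now on $H=\mathbb R^2$, with points $x=(X,Y)$, and the integral in (5) is **finite**. As in the nonconvex constructions of [5, 12, 14], we prescribe the iterates and gradients first and find the function afterwards. Here the function must be convex and belong to $\mathcal F_\omega$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ denote inequalities up to positive factors independent of the indices.

Fix $q>1$, to be chosen close to $1$ in Section 6. The weight is unbounded, so we may put

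$$R_i=2\inf\{R\ge1:\omega(R)\ge q^i\}\qquad(i\ge1).$$

Then $\omega(R_i)\ge q^i$. For $R\ge1$, the inequality $R_i>2R$ implies $q^i>\omega(R)$. Consequently,

$$\sum_iq^{-2i}\ln\frac{R_i}{2}=\int_1^\infty\sum_{i:\,R_i>2R}q^{-2i}\,\frac{dR}{R}\lesssim\int_1^\infty\frac{dR}{R\,\omega(R)^2}<\infty. \tag{7}$$

The iterations will be grouped into *periods* $j=0,1,\dots$, and the periods into consecutive *stages* $i=1,2,\dots$. Stage $i$ has $N_i+3i$ periods, where $N_i=4i+\lceil\log_qR_{i+1}\rceil$. Let $\nu(j)$ be the distance from $j$ to the set of first periods of the stages. Put $D_0=1$ and, for $j$ in stage $i$,

$$a_j=q^{-i},\qquad \Delta_j=q^{-2i}+q^{-i-\nu(j)},\qquad D_{j+1}=\begin{cases}D_j/q&\text{in the first }N_i\text{ periods of the stage},\\ qD_j&\text{in the last }3i\text{ periods}.\end{cases}$$

These will be the sizes of the gradient, of the decrease of $f$, and of the change of direction. In each stage the trajectory first straightens and travels beyond distance $R_{i+1}$, and then turns.

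For each of the three sequences, the ratio of consecutive terms lies in $[q^{-2},q]$. By (7), $\sum\Delta_j<\infty$. Also $\sum D_j<\infty$: the sum over a stage is at most a constant times its first term, and stage $i$ reduces this first term by a factor of at least $q^i$.

DEFINITION 2. Let $n\in\{2,3\}$, and let period $j$ consist of the indices $nj,\dots,nj+n-1$. A *chain* is a sequence of points $x_k=(X_k,Y_k)$, with $x_0=0$, and vectors $g_k=\rho_k(m_k,-1)$ with the following properties. For $k$ in period $j$,

- (C1) $\rho_k\asymp a_j$ and $\delta_k=-\langle g_k,s_k\rangle\asymp\Delta_j$;
- (C2) $0\le m_k-m_{nj}\lesssim D_j$ and $m_{n(j+1)}-m_{nj}\asymp D_j$;
- (C3) $X_k\ge X_{nj}$ and $X_{n(j+1)}-X_{nj}\gtrsim\Delta_j/(a_jD_j)$.

Moreover, with $\varphi_k=1+\frac23\sum_{h\ge k}\delta_h$ and $\ell_k(x)=\varphi_k+\langle g_k,x-x_k\rangle$,

- (C4) $\Gamma(l,k):=\varphi_l-\ell_k(x_l)\gtrsim\sum_{\min(k,l)\le h<\max(k,l)}\delta_h$ for all $k\ne l$.

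PROPOSITION 1. For every chain there is a convex $f\in C^\infty(\mathbb R^2)$, with bounded Hessian and $\min f=0$, such that:

1. $\nabla f(x_k)=g_k$, $f(x_k)\ge1$ and $f(x_k)-f(x_{k+1})\ge\frac7{12}\delta_k$;
2. the second derivative of $f$ at $x_k$ is positive in every nonvertical direction;
3. $f\circ Q\in\mathcal F_\omega$ for every invertible linear map $Q$.

PROOF. *Step 1: size of the chain.* By (C2) the slopes $m_k$ are bounded, so $\|g_k\|\asymp q^{-i}$ in stage $i$. Let $j$ be the $(N_i+1)$-th period of stage $i$. Put $l(i)=nj$ and $T_i=X_{l(i)}/2$.

We have $D_j\le q^{-N_i}$. By (C3), the sequence $(T_i)$ increases and $T_i\gtrsim q^{-i}/D_j$. Applying (C2) to the last period of stage $i$ gives $m_k-m_{l(i)}\gtrsim q^{3i}D_j$ for $k$ in stage $i+1$. Thus

$$T_i\gtrsim q^{3i}R_{i+1},\qquad (m_k-m_{l(i)})\,T_i\gtrsim q^{2i}\quad(k\text{ in stage }i+1). \tag{8}$$

*Step 2: polyhedral pieces.* Fix $k$ and choose $k'$ with $m_{k'}>m_k$. From $\ell_{k'}(x_l)\le\varphi_0$ we get $Y_l\ge m_{k'}X_l-\text{const}$. Hence $\Gamma(l,k)\ge\rho_k(m_{k'}-m_k)X_l-\text{const}$, where the constants do not depend on $l$. Since $X_l\to\infty$ and $\Gamma(l,k)>0$ for $l\ne k$, there is $\varepsilon_k>0$ with

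$$\varepsilon_k|X_l-X_k|\le\tfrac12\Gamma(l,k)\qquad(\forall l\ne k).$$

We decrease $\varepsilon_k$ so that also $\varepsilon_k\le\rho_k$, $\varepsilon_k\le\delta_{k-1}/12$ if $k\ge1$, and $\varepsilon_k\le\rho_k(m_k-m_{l(i)})/2$ if $k$ is in stage $i+1$. Define

$$p_k(x)=\ell_k(x)+\varepsilon_k|X-X_k|,\qquad P_i=\max\{p_k:k\text{ in stage }i\}.$$

The convex function $P_i$ has Lipschitz constant $\lesssim q^{-i}$. For some $c>0$,

$$P_i(X,Y+\tau)\le P_i(X,Y)-cq^{-i}\tau\qquad(\tau\ge0). \tag{9}$$

Let $k$ be in stage $i+1$ and $l=l(i)$. The function $p_k/\rho_k-\ell_l/\rho_l$ depends on $X$ alone. Its slopes are at least $(m_k-m_l)/2$, and its value at $X_l=2T_i$ is at most $\varphi_0/\rho_k$. So if $X\le T_i$ and $P_i(x)\le0$, then

$$p_k(x)\le\varphi_0-\tfrac12\rho_k(m_k-m_l)T_i .$$

By (8), the right side is at most $-2$ for all $i\ge i_0$, say. Induction now gives

$$i\ge i_0,\quad X\le T_i,\quad \max_{i'\le i}P_{i'}(x)\le-2\quad\Longrightarrow\quad\sup_{i'}P_{i'}(x)\le-2. \tag{10}$$

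By (9) and (10), all the $P_i$ are at most $-2$ at a point $(0,Y)$ with $Y$ large. Their Lipschitz constants tend to zero. Hence, on each bounded set, $P_i\le-1$ for all large $i$.

*Step 3: smoothing.* Let $r_i=\kappa q^{-i}$ with $\kappa\in(0,1)$ small. The implied constants below do not depend on $\kappa$. Fix a smooth even probability density on $\mathbb R^2$, supported in the unit ball and positive at $0$. Let $F_i$ be the convolution of $P_i$ with this density scaled to radius $r_i$. Then $F_i$ is smooth and convex, and

$$0\le F_i-P_i\lesssim\kappa q^{-2i},\qquad\|\nabla F_i\|\lesssim q^{-i},\qquad\|\nabla^2F_i\|\lesssim1/\kappa .$$

Take $\kappa$ so small that $F_i+r_i\le P_i+1$. We join the $F_i$ by a regularized maximum, as in [7, Chapter I]. Let $\zeta_i$ be independent random variables with a common smooth even density supported in $[-1,1]$, and put

$$f(x)=\mathbb E\,\max\Big\{0,\ \sup_i\big(F_i(x)+r_i\zeta_i\big)\Big\}.$$

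On a bounded set only finitely many terms matter. There $f=M(F_1,\dots,F_N)$, where $M$ is smooth, convex and nondecreasing in each variable, with $\sum_i\partial_iM\le1$ and $\partial_i^2M\lesssim1/r_i$. So $f$ is smooth and convex. Since $|\partial_i\partial_{i'}M|^2\le\partial_i^2M\,\partial_{i'}^2M$,

$$\|\nabla^2f\|\lesssim\frac1\kappa+\Big(\sum_iq^{-i}r_i^{-1/2}\Big)^2\lesssim\frac1\kappa .$$

Moreover $f\ge\max(0,P_i)$ for every $i$, and $f$ vanishes wherever all the $P_i$ are at most $-1$. Thus $\min f=0$.

*Step 4: behavior near the iterates.* Let $k$ be in stage $i$ and let $k'\ne k$ be in stage $i'$. By (C4),

$$p_k(x_k)-p_{k'}(x_k)\ge\tfrac12\Gamma(k,k')\gtrsim\begin{cases}q^{-2i}&\text{if }i'=i,\\ q^{-\min(i,i')}&\text{if }i'\ne i.\end{cases}$$

In the second case, the sum in (C4) contains the last step of stage $\min(i,i')$, whose period has $\nu(j)=1$.

For $\kappa$ small, independently of $k$, two things follow. First, $P_i=p_k$ on the ball of radius $2r_i$ about $x_k$. Second, $F_i(x_k)-r_i$ exceeds $0$ and every $F_{i'}(x_k)+r_{i'}$ with $i'\ne i$. Hence, near $x_k$,

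$$f(x)=F_i(x)=\ell_k(x)+\varepsilon_k\sigma_i(X-X_k),$$

where $\sigma_i$ is a mollification of the absolute value. It is even, with $0\le\sigma_i(0)\le1$ and $\sigma_i''(0)>0$. Together with $\varepsilon_{k+1}\le\delta_k/12$, this proves assertions 1 and 2.

*Step 5: the weight.* Given $x=(X,Y)$, let $i\ge i_0$ be the least index with $X\le T_i$. Put $\tau=q^i(f(x)+2)/c$. By (9) and (10), $f(X,Y+\tau)=0$. Convexity then gives

$$\|\nabla f(x)\|\ge\frac{f(x)}{\tau}=cq^{-i}\frac{f(x)}{f(x)+2}.$$

If $i>i_0$, then $X>T_{i-1}\gtrsim q^{3i}R_i$. So for $i$ large, depending on $Q$, we have $\|Q^{-1}x\|\ge R_i$ and hence $\omega(\|Q^{-1}x\|)\ge q^i$. For the finitely many other values of $i$ we use $\omega\ge1$. Altogether, for some $c_Q>0$,

$$\omega(\|Q^{-1}x\|)\,\|\nabla f(x)\|\ge c_Q\,\frac{f(x)}{f(x)+2}\qquad(\forall x),$$

which proves assertion 3. ∎

## 6 Necessity of the Integral Test

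It remains to find chains that the methods actually follow. To check (C4), put $N(h,k)=-\langle g_k,s_h\rangle/\delta_h$. Then

$$\Gamma(l,k)=\begin{cases}\sum_{k\le h<l}\big(N(h,k)-\frac23\big)\delta_h&\text{if }l>k,\\[2pt] \sum_{l\le h<k}\big(\frac23-N(h,k)\big)\delta_h&\text{if }l<k.\end{cases} \tag{11}$$

We begin with the effect of one unit BFGS step in the plane.

LEMMA 3. Let $B$ be positive definite, $E=1/\det B$, $g=\rho(m,-1)$ and $s=-B^{-1}g=\xi(1,\mu)$, with $\rho,\xi>0$. Let $g_+=\rho_+(m_+,-1)$, $y=g_+-g$ and $\delta=-\langle g,s\rangle$. Suppose that $\beta=\langle y,s\rangle/\delta>0$, and put $\eta=(\rho_+-\rho)/\beta$. Let $B_+$ be given by (2), and let $s_+=-B_+^{-1}g_+$ have first coordinate $\xi_+$. Then $E_+=1/\det B_+$ and $\delta_+=-\langle g_+,s_+\rangle$ satisfy

$$E_+=\frac E\beta,\qquad\frac{\delta_+}{\delta}=\frac{(\beta-1)^2}{\beta}+\frac{E(\rho+\eta)^2}{\xi^2},\qquad\xi_+=\Big(\frac1\beta-1\Big)\xi+\frac{E\eta(\rho+\eta)}{\xi}.$$

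If $g_+=\theta g$ with $0<\theta<1$, then $s_+=\theta s/(1-\theta)$.

PROOF. The first identity is the determinant formula used in Lemma 2. Put $v=\sqrt E\rho\,(1,m)$. Then $\langle Bs,v\rangle=0$ and $\det(s,v)^2=E\delta^2$. The Gram determinant therefore gives $\langle Bv,v\rangle=\delta$, and so $Bv=\xi E^{-1/2}(\mu,-1)$.

Write $y=\beta(Bs+wBv)$. Comparing second coordinates gives $w=\sqrt E(\rho+\eta)/\xi$. Now

$$B_+=\frac{Bv\otimes Bv}{\delta}+\frac{y\otimes y}{\beta\delta}.$$

This operator sends $(1/\beta-1+w^2)s-wv$ to $-wBv+(1/\beta-1)y=Bs-y=-g_+$. That vector is therefore $s_+$, and the formulas for $\xi_+$ and $\delta_+=\langle B_+s_+,s_+\rangle$ follow. If $g_+=\theta g$, then $\beta=1-\theta$ and $w=0$. ∎

PROPOSITION 2. For $q$ close enough to $1$, there are a chain with $n=2$ and a positive definite $B_0$ such that the matrices (2) satisfy $s_k=-B_k^{-1}g_k$, and $|\langle g_{k+1},s_k\rangle|<\frac23\delta_k$ for all $k$.

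PROOF. In the notation of Lemma 3, we require at index $2j$ that

$$\rho=a_j,\qquad\delta=\Delta_j,\qquad E=E_j:=\frac{\Delta_j^2}{a_j^4D_j^2},$$

and we write $\xi=z_ja_j\sqrt{E_j}$. Any $z_0>0$ can be realized: take $m_0=0$, $\mu=\delta/(\rho\xi)$ and

$$B_0=\delta^{-1}\big(g_0\otimes g_0+\xi^2E^{-1}(\mu,-1)\otimes(\mu,-1)\big).$$

Put $r=a_{j+1}/a_j$ and $\varepsilon=E_{j+1}/E_j$. In period $j$ we first take $g_{2j+1}=\theta g_{2j}$, with $\theta=\theta_j\in(0,1)$ to be chosen. We then take the unique $g_{2j+2}$ with $\rho_{2j+2}=a_{j+1}$ for which the second step has $\beta=1/(\varepsilon(1-\theta))$. This gives the required value $E_{j+1}$. With $z=z_j$ and $\eta=\varepsilon(1-\theta)(r-\theta)$, two applications of Lemma 3 yield

$$\frac{\delta_{2j+2}}{\Delta_j}=\Phi:=\varepsilon\theta^2(\beta-1)^2+\frac{(\theta+\eta)^2}{z^2},\qquad z_{j+1}=Z:=\frac1{r\sqrt\varepsilon}\Big[\Big(\frac1\beta-1\Big)\frac{\theta z}{1-\theta}+\frac{\eta(\theta+\eta)}{\theta z}\Big].$$

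For $r=\varepsilon=1$ these expressions become

$$\Phi=\frac{\theta^4}{(1-\theta)^2}+\frac{(1-\theta+\theta^2)^2}{z^2},\qquad Z=-\frac{\theta^2z}{1-\theta}+\frac{(1-\theta)^2(1-\theta+\theta^2)}{\theta z}.$$

Let $\gamma=(\sqrt5-1)/2$, so that $\gamma^2=1-\gamma$. At $\theta=\gamma^2$ and $z=\sqrt\gamma$ we have $1-\theta+\theta^2=2\gamma^2$, $\beta=1+\gamma$, $\Phi=\gamma^6+4\gamma^3=1$ and $Z=z$. At the same point,

$$\partial_\theta\Phi=2\gamma^5,\qquad z\,\partial_z\Phi=-8\gamma^3,\qquad\partial_\theta Z=-(8+2\gamma)z,\qquad\partial_zZ=-2\gamma-\gamma^3 .$$

By the implicit function theorem, the equation $\Phi=\Delta_{j+1}/\Delta_j$ determines $\theta$ near $\gamma^2$ as a smooth function of $z$ and of the three ratios $r$, $\varepsilon$, $\Delta_{j+1}/\Delta_j$. When these ratios equal $1$, the resulting map $z\mapsto Z$ fixes $\sqrt\gamma$, with derivative

$$-2\gamma-\gamma^3-4\gamma^{-2}(8+2\gamma)<-2 .$$

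Take a small compact interval $J$ centered at $\sqrt\gamma$, and then $q$ close to $1$. The three ratios are then uniformly close to $1$, so each map $z_j\mapsto z_{j+1}$ is continuous on $J$ with image containing $J$. The sets $\{z_0\in J:z_1,\dots,z_j\in J\}$ are nonempty, compact and nested. Hence some $z_0$ has its whole orbit in $J$.

Below, $\approx$ denotes a relative error that is uniformly as small as we wish when $J$ is small and $q$ is close to $1$. The ratios $|\langle g_{k+1},s_k\rangle|/\delta_k$ are alternately $\theta_j\approx\gamma^2$ and $\beta-1\approx\gamma$. Both are below $2/3$.

The two steps of period $j$ have a common slope $\mu_j$, and

$$m_{2j+1}=m_{2j},\qquad\pi_j:=\mu_j-m_{2j}=\frac{D_j}{z_j},\qquad m_{2j+2}-\mu_j=\frac{(\beta-1)\theta_j}{r}\,\pi_j\approx\gamma^3\pi_j .$$

Both steps increase $X$, the first by $z_j\Delta_j/(a_jD_j)$. Also $\delta_{2j+1}=\theta_j^2\Delta_j/(1-\theta_j)$. This gives (C1)–(C3).

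For $h$ in period $j$ we have $N(h,k)=\rho_k(\mu_j-m_k)/(\rho_h\pi_j)$. There are three cases.

- If $k$ is in period $j$, then $N(h,k)\ge1$ for $k\le h$, and $N(h,k)=\theta_j<1/2$ for $k>h$.
- If $k$ is in a later period, then $N(h,k)<0$.
- If $k$ is in an earlier period $j'$, then $\rho_k/\rho_h\ge\theta_{j'}\approx\gamma^2$ and $\mu_j-m_k\ge\mu_j-m_{2j-2}\approx(2+\gamma^3)\pi_j$. Since $\gamma^2(2+\gamma^3)>0.85$, we get $N(h,k)\ge3/4$.

Every term of (11) is thus at least $\delta_h/12$, and (C4) holds. ∎

For exact steps we use the fact, exploited by Powell [14, 16], that in the plane the search lines are determined by $\langle y_k,s_{k+1}\rangle=0$.

PROPOSITION 3. For $q$ close enough to $1$, there is a chain with $n=3$ and nonvertical steps such that $\langle g_{k+1},s_k\rangle=\langle y_k,s_{k+1}\rangle=0$ for all $k$.

PROOF. The function $2b/((b-1)(b-2))$ maps $[4,6]$ onto $[3/5,4/3]$. For $q$ close to $1$, we may therefore choose $b=b_j\in[4,6]$ at which it equals $(2-a_{j+1}/a_j)D_{j+1}/D_j$. Put $m_0=0$ and $t_h=m_{h+1}-m_h$. With a small constant $\varepsilon>0$, prescribe the following values.

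| $h$ | $\rho_h$ | $t_h$ | $\delta_h$ |
|---|---|---|---|
| $3j$ | $a_j$ | $D_j$ | $\Delta_j$ |
| $3j+1$ | $b\,a_j$ | $D_j/(b-1)$ | $\Delta_j$ |
| $3j+2$ | $2a_j$ | $-bD_j/((b-1)(b-2))$ | $\varepsilon\Delta_j$ |

Define $s_h=\delta_h(1,m_{h+1})/(\rho_ht_h)$. Then $\langle g_{h+1},s_h\rangle=0$, $-\langle g_h,s_h\rangle=\delta_h$, and

$$N(h,k)=\frac{\rho_k(m_{h+1}-m_k)}{\rho_ht_h}.$$

The table and the choice of $b$ give

$$\rho_h(t_h+t_{h+1})=\rho_{h+1}t_{h+1}\qquad(\forall h). \tag{12}$$

This says that $N(h+1,h)=1=N(h+1,h+1)$, that is, $\langle y_h,s_{h+1}\rangle=0$.

We have $m_{3j+3}-m_{3j}\in[\frac23D_j,\frac9{10}D_j]$. By (12), $m_{3j+1}<m_{3j+2}<m_{3j+4}$. Steps $3j$ and $3j+1$ increase $X$, and we call them *forward*. The *backward* step $3j+2$ decreases $X$ by $O(\varepsilon)$ times as much. So (C1)–(C3) hold for small $\varepsilon$.

Let $h\in\{3j,3j+1\}$. We claim that

$$N(h,k)\ge1\quad(k\le h),\qquad N(h,k)\le\tfrac12\quad(k>h). \tag{13}$$

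For $k\in\{h-1,h\}$ we have $N(h,k)=1$. For $h=3j+1$ and $k=3j-1$, (12) gives

$$\rho_k(m_{h+1}-m_k)=a_jt_{3j}+\rho_kt_h\ge a_j(t_{3j}+t_h)=\rho_ht_h .$$

If $k<3j-1$, put $k'=3j$ when $3$ divides $k$, and $k'=3j-1$ otherwise. Then $\rho_k\ge\rho_{k'}$ and $m_k\le m_{k'}$, so $N(h,k)\ge N(h,k')\ge1$.

Now let $k>h$. If $3$ does not divide $k$, then $m_k\ge m_{h+1}$ and $N(h,k)\le0$. Otherwise $\rho_k\le a_j$ and $m_k\ge m_{3j+3}$. In that case $N(h,k)$ is at most $2/((b-1)(b-2))$ for $h=3j$, and at most $1/(b-2)$ for $h=3j+1$. This proves (13). Consequently, each forward step contributes at least $(1+|N(h,k)|)\delta_h/9$ to (11).

Consider a backward step $h$ occurring in (11). If $|k-h|\le1$, its contribution is at least $\delta_h/3$. For the other cases, note that neighboring values of $\rho_h$ are comparable, and so are neighboring values of $|t_h|$. Hence $s_h/\delta_h$ is a linear combination of the two preceding vectors of this form, and also of the two following ones. The coefficients are bounded independently of $h$ and $\varepsilon$. Therefore:

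- if $k\le h-2$, then $|N(h,k)|\lesssim|N(h-1,k)|+|N(h-2,k)|$, and steps $h-1$, $h-2$ occur in (11);
- if $k\ge h+3$, then $|N(h,k)|\lesssim|N(h+1,k)|+|N(h+2,k)|$, and steps $h+1$, $h+2$ occur in (11);
- if $k=h+2$, then $|N(h,k)|\lesssim1$, and step $h+1$ occurs in (11).

Since $\delta_h=\varepsilon\Delta_j$, for small $\varepsilon$ the quantity $(1+|N(h,k)|)\delta_h$ is at most half the contribution of the indicated forward steps. For fixed $k$, different backward steps use different forward steps. This proves (C4). ∎

THEOREM 4. Let $\omega$ be a weight for which the integral in (5) is finite. For each of the two assertions below, there is a convex $f\in C^\infty(\mathbb R^2)\cap\mathcal F_\omega$, with bounded Hessian and $\min f=0$, for which it holds from $x_0=0$.

1. BFGS with $B_0=I$ and $\alpha_k=1$ gives $f(x_k)\ge1$ for all $k$. All its steps are strong Wolfe steps whenever $c_1\le1/2$ and $c_2\ge2/3$.
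2. BFGS with $B_0=I$ and PRP, both with exact line searches, generate the same sequence, and $f(x_k)\ge1$ for all $k$. Each search line has a unique minimizer. All the steps are strong Wolfe steps whenever $c_1\le1/2$, for every $c_2$.

PROOF. Apply Proposition 1 to the chain of Proposition 2 or of Proposition 3. In the second case, choose a positive definite $B_0$ with $B_0s_0=-g_0$, which is possible because $\delta_0>0$. In both cases replace $f$ by $f\circ B_0^{-1/2}$, which belongs to $\mathcal F_\omega$. This change of variables preserves (1), (2) and the pairings between gradients and steps, and it turns $B_0$ into $I$. Assertion 1 follows.

For assertion 2, the first direction is $-g_0=s_0$. By Proposition 1, $x_{k+1}$ is the unique minimizer of $f$ on the line $x_k+\mathbb Rs_k$. After an exact step, both methods produce a descent direction orthogonal to $y_k$. For BFGS this follows from $B_{k+1}s_k=y_k$, and for PRP from $\langle y_k,d_k\rangle=\|g_k\|^2$. Since $y_k\ne0$, such a direction is a positive multiple of $s_{k+1}$. By induction, both methods follow the chain. ∎

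PROOF OF THEOREM 2. If (5) holds, assertions 2 and 3 follow from Theorem 3. If it fails, compose the function of Theorem 4(2) with the orthogonal projection of $H$ onto a plane. The result belongs to $\mathcal F_\omega$ because $\omega$ is nondecreasing. Its gradient is Lipschitz and the iterates are unchanged, so assertions 2 and 3 both fail. ∎

REMARK 2. BFGS with Wolfe steps admits no estimate of the type (4) when $c_1\le1/2$ and $c_2\ge2/3$, even on strongly convex functions. Take $f$ from Theorem 4(1), a minimizer $z$, and $f_\varepsilon=f+\varepsilon\|\cdot-z\|^2$. The Wolfe inequalities in our construction are strict. So, given $N$, for small $\varepsilon$ the first $N$ unit steps on $f_\varepsilon$ are strong Wolfe steps and $f_\varepsilon(x_N)-\min f_\varepsilon\ge1/2$. Yet $\|x_0-z\|$, the initial value, the gradients at these iterates and the Lipschitz constant of $\nabla f_\varepsilon$ are bounded independently of $N$.

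REMARK 3. Theorem 4(2) holds, with the same proof, for every method that starts along $-g_0$ and uses positive definite matrices with $B_{k+1}s_k=y_k$. This includes DFP and limited memory BFGS. For these methods we have proved only that (5) is necessary, and we leave open whether it is sufficient with Wolfe steps.
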